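\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\rv[1]{\mathsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Finding the Wasserstein-nearest Gaussian \\ is a convex problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian closest to a given distribution in 2-Wasserstein
distance. It generally differs from the moment-matching Gaussian, and its
natural formulation is nonconvex. We prove that, for every distribution with
finite variance and in every dimension, the squared distance is a convex
function of the Gaussian's mean and covariance. It is strictly convex unless the
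distribution lies on a hyperplane. It follows that the nearest Gaussian is
always unique, and that a full-width linear generator trained with the
Wasserstein loss has no spurious local minima on any data. For a finite dataset,
a simple alternating method reaches the global minimum, up to \(\varepsilon\)
times the total variance, in time polynomial in the size of the data and in
\(1/\varepsilon\).
\end{abstract}

\section{Introduction}

A distribution \(\mu\) on \(\R^d\) is often summarized by a single Gaussian.
When errors are measured by optimal transport, the best summary solves
\begin{equation}\label{eq:problem}
\min\left\{ W_2^2\big(\mu,\cN(m,\Sigma)\big) : m\in\R^d,\ \Sigma\succeq 0\right\}.
\end{equation}
This problem comes up in several places:
\begin{itemize}
\item Generative modelling, where it is the quadratic Wasserstein GAN with a
linear generator and an unrestricted discriminator \citep{feizi},
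\item Minimum Wasserstein estimation of a possibly misspecified Gaussian model
\citep{bassetti,bernton},
\item Measuring how far a dataset is from being Gaussian \citep{delbarrio,wang}.
\end{itemize}
The solution is explicit if \(d=1\) or if \(\mu\) is itself Gaussian. For
general \(\mu\) and \(d\ge2\), three basic questions have, to our knowledge,
remained open. Is the solution unique? Can local search get stuck? Can the
global minimum be approximated efficiently?

We answer all three by showing that \eqref{eq:problem} is convex. After
recalling the standard forms of the problem, we prove convexity and strict
convexity, and then turn to the optimization landscape and an algorithm.

\section{Background}

All distributions have finite second moments. We write \(\|\cdot\|\) and
\(\ip{\cdot}{\cdot}\) for the Euclidean norm and inner product of vectors, and
for the Frobenius ones of matrices. For Kantorovich duality and Brenier's
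theorem, see \citet{villani}.

\paragraph{Minimizing the transport cost}
The squared distance splits into the squared distance between the means and the
squared distance between the centered distributions. We may therefore take
\(\mu\) centered and \(m=0\). With \(V=\int\|x\|^2d\mu\), the objective is
\begin{equation}\label{eq:f}
f(\Sigma)=V+\tr\Sigma-2F_\mu(\Sigma),\qquad
F_\mu(\Sigma)=\max\left\{\E\ip{\rv x}{\rv y}:\rv x\sim\mu,\ \rv y\sim\cN(0,\Sigma)\right\}.
\end{equation}
The definition of \(F_\mu\) also makes sense for uncentered \(\mu\), and is
invariant under translations of \(\mu\). By Cauchy--Schwarz,
\begin{equation}\label{eq:cont}
0\le F_\mu(\Sigma)\le\sqrt{V\tr\Sigma},\qquad
|F_\mu(\Sigma)-F_{\mu'}(\Sigma)|\le W_2(\mu,\mu')\sqrt{\tr\Sigma}.
\end{equation}
The function \(f\) is continuous and coercive, so it attains its minimum
\(f_\star\).

\paragraph{Maximizing the explained variance}
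Write \(\rv y=A\rv g\) with \(\rv g\sim\cN(0,I)\). A coupling of \(\rv x\) and
\(\rv g\) enters the cost only through \(B=\E[\rv x\rv g^\top]\), since
\[
\E\|\rv x-A\rv g\|^2=V-\|B\|^2+\|A-B\|^2 .
\]
Thus \(f_\star=V-\max\|B\|^2\), and every minimizer \(\Sigma_\star\) satisfies
\(\tr\Sigma_\star=V-f_\star\le V\). In this form we are \emph{maximizing} a
convex function over the convex set of couplings, which is why the problem looks
hard.

\paragraph{Smoothing the dual}
Let \(\mu=\sum_{i=0}^Np_i\delta_{x_i}\) with \(N\ge1\) and all \(p_i>0\). Put
\(p=(p_1,\dots,p_N)\), and let \(P\in\R^{N\times d}\) have rows
\((x_i-x_0)^\top\). Kantorovich duality reads
\begin{equation}\label{eq:dual}
F_\mu(\Sigma)=\inf_{c\in\R^N}\ \E\max\{0,(c+P\rv y)_1,\dots,(c+P\rv y)_N\}-\ip pc .
\end{equation}
We use the usual entropic smoothing of the maximum \citep{genevay}. For
\(\beta>0\) and an \(N\times N\) matrix \(\Gamma\succeq0\), set
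\[
\ell(c)=\frac1\beta\log\Big(1+\sum_{i=1}^Ne^{\beta c_i}\Big),\qquad
\Phi(c,\Gamma)=\E_{\rv u\sim\cN(0,\Gamma)}\,\ell(c+\rv u),
\]
\begin{equation}\label{eq:J}
J(\Sigma)=\min_{c\in\R^N}\ \Phi(c,P\Sigma P^\top)-\ip pc .
\end{equation}
The objective in \eqref{eq:J} has a positive definite Hessian and is at least
\(\|c\|_\infty\min_{0\le i\le N}p_i\), so its minimizer is unique. Also
\(0\le J-F_\mu\le\beta^{-1}\log(N+1)\).

Let \(q_i(c)\propto e^{\beta c_i}\), \(0\le i\le N\), be the softmax
probabilities, with \(c_0=0\). The \emph{smoothed coupling} draws
\(\rv y\sim\cN(0,\Sigma)\) and then sets \(\rv x=x_i\) with probability
\(q_i(c+P\rv y)\), where \(c\) is the minimizer. The optimality condition
\(\nabla\Phi=p\) says that \(\rv x\sim\mu\). Since \(\ell(c)-\sum_iq_i(c)c_i\)
is \(\beta^{-1}\) times the entropy of \(q(c)\),
\begin{equation}\label{eq:nearopt}
\E\ip{\rv x}{\rv y}\ge F_\mu(\Sigma)-\beta^{-1}\log(N+1).
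\end{equation}

For general \(\mu\), choose \(\mu_k\to\mu\) in \(W_2\), with \(\mu_k\) supported
on \(N_k+1\) points, and choose \(\beta_k\) with
\(\beta_k^{-1}\log(N_k+1)\to0\). We call this an \emph{approximating sequence}.
By \eqref{eq:cont}, the corresponding functions \(J_k\) converge pointwise to
\(F_\mu\).

\section{Deriving convexity}

\begin{definition}[Nearest Gaussian]
A nearest Gaussian to \(\mu\) is a distribution \(\cN(m,\Sigma)\), possibly
degenerate, that attains the minimum in \eqref{eq:problem}.
\end{definition}

Our main result needs no assumption on \(\mu\) beyond a finite second moment.

\begin{proposition}\label{prop:convex}
The function \(F_\mu\) is concave on the positive semidefinite cone. Hence
\((m,\Sigma)\mapsto W_2^2(\mu,\cN(m,\Sigma))\) is convex.
\end{proposition}

The proof rests on two lemmas about \(\Phi\). Below, \(\nabla\) and
\(\partial_i\) act on \(c\), and \(D_H=\sum_{ij}H_{ij}\partial_i\partial_j\) for
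a symmetric \(N\times N\) matrix \(H\). All derivatives of \(\ell\) of positive
order are bounded. So along any segment of positive semidefinite matrices we
have the heat equation
\begin{equation}\label{eq:heat}
\partial_s\Phi(c,\Gamma+sH)=\tfrac12D_H\Phi(c,\Gamma+sH).
\end{equation}
At each \((c,\Gamma)\), put
\[
G=\nabla^2\Phi\succ0,\qquad b_H=\nabla D_H\Phi,\qquad z_H=-G^{-1}b_H,
\]
and define a self-adjoint operator \(\cR\) on symmetric matrices by
\[
\ip{K}{\cR H}=b_K^\top G^{-1}b_H-D_KD_H\Phi .
\]
Equivalently,
\begin{equation}\label{eq:RH}
\cR H=-D_HG-\sum_l(z_H)_l\,\partial_lG .
\end{equation}
For a constant vector \(z\), completing the square gives
\begin{equation}\label{eq:Q}
Q_{H,z}:=D_H^2\Phi+2z^\top b_H+z^\top Gz
=-\ip H{\cR H}+\|G^{-1/2}(b_H+Gz)\|^2 .
\end{equation}
Both \(G\) and \(Q_{H,z}\) are constant-coefficient derivatives of \(\Phi\), so
they also satisfy \eqref{eq:heat}.

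\begin{lemma}\label{lem:evol}
Fix \(N\) and \(\beta\).
\begin{enumerate}
\item[(a)] For \(\|H\|\le1\), the matrices \(\cR H\) and \(G^{-1}\cR H\), and
each derivative of \(\cR H\) in \(c\), are bounded uniformly in \((c,\Gamma)\).
\item[(b)] Along a segment \(\Gamma+t\Lambda\) of positive semidefinite
matrices, with \(H\) fixed and \(S=\cR H\),
\begin{equation}\label{eq:riccati}
\big(\partial_t-\tfrac12D_\Lambda\big)\ip H{\cR H}=-\tr\big(\Lambda SG^{-1}S\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lemma]
(a) Let \(e_1,\dots,e_N\) be the standard basis and \(e_0=0\). Then
\begin{equation}\label{eq:laplacian}
G=\sum_{0\le i<j\le N}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad
w_{ij}=w_{ji}=\beta\,\E\big[(q_iq_j)(c+\rv u)\big]\in(0,\beta].
\end{equation}
Every derivative of \(q_iq_j\) is \(q_iq_j\) times a polynomial in \(q\). Hence
\(|\partial^\alpha w_{ij}|\le C_\alpha w_{ij}\) for each multi-index \(\alpha\).

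We claim that \(v=w_{ij}G^{-1}(e_i-e_j)\) has \(\|v\|_\infty\le1\). With
\(v_0=0\), we have
\[
\sum_{m\ne l}w_{lm}(v_l-v_m)=w_{ij}(\delta_{li}-\delta_{lj})
\]
for \(l\ge1\). This holds for \(l=0\) too, because both sides sum to zero over
\(0\le l\le N\). Each \(v_l\) with \(l\notin\{i,j\}\) is thus an average of all
the other entries with positive weights. So all entries, including \(v_0=0\),
lie between \(v_j\) and \(v_i\). Finally,
\(w_{ij}(v_i-v_j)^2\le v^\top Gv=w_{ij}(v_i-v_j)\) gives \(0\le v_i-v_j\le1\),
which proves the claim.

It follows that every \(\partial^\alpha G\) and every
\(G^{-1}\partial^\alpha G\) is bounded. Derivatives of
\(G^{-1}\partial^\alpha G\) are polynomials in matrices of the same form.
Therefore \(z_H=-\sum_jG^{-1}(\partial_jG)He_j\) is bounded, as is each of its
derivatives. Now (a) follows from \eqref{eq:RH}.

(b) Let \(\rho=\ip H{\cR H}\), so that \(-\rho\) is \(Q_{H,z}\) evaluated at
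\(z=z_H\). By \eqref{eq:RH} and the symmetry of partial derivatives,
\(\partial_mb_H+(\partial_mG)z_H=-Se_m\). Differentiating \(b_H+Gz_H=0\) then
gives \(\partial_mz_H=G^{-1}Se_m\). The gradient of \(Q_{H,z}\) in \(z\)
vanishes at \(z_H\), so first derivatives of \(-\rho\), in \(t\) or in \(c\),
can be taken with \(z\) frozen. Differentiating once more,
\[
\begin{aligned}
-\partial_l\partial_m\rho
&=(\partial_l\partial_mQ_{H,z})\big|_{z=z_H}
 +2\big(\partial_mb_H+(\partial_mG)z_H\big)^\top\partial_lz_H\\
&=(\partial_l\partial_mQ_{H,z})\big|_{z=z_H}-2(SG^{-1}S)_{ml}.
\end{aligned}
\]
Since \((\partial_t-\frac12D_\Lambda)Q_{H,z}=0\) for constant \(z\), we obtain
\eqref{eq:riccati}.
\end{proof}

For \(\Lambda\succeq0\), the right side of \eqref{eq:riccati} pushes \(\cR\)
downward. However, it vanishes whenever \(H\) is a null vector of \(\cR\), and
this keeps the eigenvalues from crossing zero.

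\begin{lemma}\label{lem:pos}
The operator \(\cR\) is positive semidefinite at every \((c,\Gamma)\).
\end{lemma}

The passage from \(\Gamma=0\) to general \(\Gamma\) is an instance of the
matrix-valued Pr\'ekopa theorem of \citet{raufi}. We prove it directly from
\eqref{eq:riccati}, by the tensor maximum principle argument of
\citet{hamilton}.

\begin{proof}[Proof of the lemma]
First let \(\Gamma=0\), so that \(\Phi=\ell\). Let \(\rv e\) equal \(e_i\) with
probability \(q_i(c)\). The \(k\)th derivative of \(\ell\) is \(\beta^{k-1}\)
times the \(k\)th cumulant of \(\rv e\). Write \(\bar{\rv e}=\rv e-\E\rv e\),
\(\Omega=\E[\bar{\rv e}\bar{\rv e}^\top]\) and
\(\rv a=\bar{\rv e}^\top H\bar{\rv e}\). Then
\[
G=\beta\Omega,\qquad b_H=\beta^2\,\E[\rv a\bar{\rv e}],\qquad
D_H^2\ell=\beta^3\big(\operatorname{Var}\rv a-2\tr(H\Omega H\Omega)\big).
\]
The values of \(\rv e\) are affinely independent, so every function of \(\rv e\)
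is an affine function of it. In particular
\(\operatorname{Var}\rv a=\E[\rv a\bar{\rv e}]^\top\Omega^{-1}\E[\rv a\bar{\rv e}]\),
and
\[
\ip H{\cR H}=2\beta^3\|\Omega^{1/2}H\Omega^{1/2}\|^2\ge0 .
\]

Now fix \(\Gamma\succeq0\) and consider \(\cR\) at \((c,t\Gamma)\) for
\(t\in[0,1]\). By Lemma~\ref{lem:evol}(a), there is a constant \(L\) such that
\(|\tr(\Gamma HG^{-1}\cR H)|\le L\) whenever \(\|H\|=1\). For \(\epsilon>0\), let
\[
\omega(c,t)=\epsilon\,e^{(L+1+\tr\Gamma)t}(1+\|c\|^2),
\qquad\text{so that}\qquad
\big(\partial_t-\tfrac12D_\Gamma\big)\omega\ge(L+1)\omega .
\]
The operator \(\cR+\omega\,\mathrm{Id}\) is positive definite at \(t=0\). As
\(\cR\) is bounded, it is also positive definite at all times for \(c\) outside
a fixed ball. If it is not positive definite everywhere, there is thus a first
time \(t>0\) at which it is singular at some point \(c\). Take \(H\) with
\(\|H\|=1\) and \(\cR H=-\omega H\) there. For this fixed \(H\), the function
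\(\ip H{\cR H}+\omega\) is nonnegative up to time \(t\) and vanishes at
\((c,t)\). At that point its time derivative is nonpositive and its Hessian is
positive semidefinite. By \eqref{eq:riccati},
\[
0\ge\big(\partial_t-\tfrac12D_\Gamma\big)\big(\ip H{\cR H}+\omega\big)
\ge\omega\tr(\Gamma HG^{-1}\cR H)+(L+1)\omega\ge\omega>0,
\]
a contradiction. Letting \(\epsilon\to0\) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Suppose first that \(\mu\) is finitely supported. Given
\(\Sigma_0,\Sigma_1\succeq0\), put
\begin{equation}\label{eq:segment}
\Sigma_s=(1-s)\Sigma_0+s\Sigma_1,\quad \Gamma_s=P\Sigma_sP^\top,\quad
H=\Gamma_1-\Gamma_0,\quad j(s)=J(\Sigma_s).
\end{equation}
Let \(c_s\) be the minimizer in \eqref{eq:J}. It is smooth in \(s\) by the
implicit function theorem. Differentiating \(\nabla\Phi(c_s,\Gamma_s)=p\) with
the help of \eqref{eq:heat} gives \(\dot c_s=z_H/2\). Therefore
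\(j'=\frac12D_H\Phi\) and
\begin{equation}\label{eq:second}
j''(s)=\tfrac14D_H^2\Phi+\tfrac14b_H^\top z_H=-\tfrac14\ip H{\cR H},
\end{equation}
all evaluated at \((c_s,\Gamma_s)\). By Lemma~\ref{lem:pos}, \(J\) is concave.
For any \(\mu\), an approximating sequence now exhibits \(F_\mu\) as a pointwise
limit of concave functions. Convexity of the objective follows from
\eqref{eq:f}.
\end{proof}

Convexity alone would still allow a segment of minimizers. We rule this out
next.

\begin{proposition}\label{prop:unique}
If \(\mu\) is not concentrated on an affine hyperplane, then
\((m,\Sigma)\mapsto W_2^2(\mu,\cN(m,\Sigma))\) is strictly convex. Every
\(\mu\), whether concentrated on a hyperplane or not, has exactly one nearest
Gaussian.
\end{proposition}

Strict inequalities can be lost in a limit, so we need an estimate that does not
depend on \(N\) or \(\beta\).

\begin{lemma}\label{lem:stable}
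In the setting of \eqref{eq:segment}, suppose that
\(\Sigma_0,\Sigma_1\succeq2\tau I\) with \(\tau>0\). Write
\(\rv y_s=\rv w+\rv v_s\), where \(\rv w\sim\cN(0,\tau I)\) and
\(\rv v_s\sim\cN(0,\Sigma_s-\tau I)\) are independent. Draw \(\rv x_s\) from
\(\rv y_s\) by the smoothed coupling, using fresh randomness. Then, for every
1-Lipschitz \(h:\R^d\to\R\),
\[
\Big(\E\big|\E[h(\rv x_1)\mid\rv w]-\E[h(\rv x_0)\mid\rv w]\big|\Big)^2
\le2\kappa\,\big(j'(0)-j'(1)\big),\qquad
\kappa=\Big(\frac d\tau\int\|x\|^2d\mu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of the lemma]
We first show that at every \((c,\Gamma)\), with \(S=\cR H\),
\begin{equation}\label{eq:upper}
\sigma:=\tr(\Gamma SG^{-1}S)\le\ip H{\cR H}.
\end{equation}
Let \(U=G^{-1}S\), let \(K\) be the symmetric part of \(U\Gamma\), and let
\(\rv u\sim\cN(0,\Gamma)\). For any vector \(z\), convexity of \(\ell\) and
Gaussian integration by parts give
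\[
0\le\E\big[(z+U\rv u)^\top\nabla^2\ell(c+\rv u)\,(z+U\rv u)\big]
=Q_{K,z}+\tr(GU\Gamma U^\top)=Q_{K,z}+\sigma .
\]
The choice \(z=z_K\) yields \(\ip K{\cR K}\le\sigma\). Also
\(\ip K{\cR H}=\ip KS=\sigma\). By Lemma~\ref{lem:pos} and Cauchy--Schwarz,
\(\sigma^2\le\sigma\ip H{\cR H}\), and \eqref{eq:upper} follows.

Now fix \(s\), put \(\Lambda=\tau PP^\top\), and for \(t\in[0,1]\) define
\[
R(t)=\E\Big[\ip H{\cR H}\big(c_s+\sqrt t\,P\rv w,\ \Gamma_s-t\Lambda\big)\Big].
\]
By Lemma~\ref{lem:evol}, we may differentiate under the expectation, and
\(R'(t)=\E\tr(\Lambda SG^{-1}S)\). Since \(\Lambda\preceq\Gamma_s-t\Lambda\),
inequality \eqref{eq:upper} gives \(R'\le R\). Hence
\(R(1)-R(0)\le(e-1)R(0)\le2R(0)\).

Let \(z=2\dot c_s\), which is the value of \(z_H\) at \((c_s,\Gamma_s)\). We use
a tilde for evaluation at the random point \((c_s+P\rv w,\Gamma_s-\Lambda)\).
Averaging over \(\rv w\) gives \(\E\tilde G=G(c_s,\Gamma_s)\) and
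\(\E\tilde Q_{H,z}=Q_{H,z}(c_s,\Gamma_s)=-R(0)\). So by \eqref{eq:Q} and
\eqref{eq:second},
\begin{equation}\label{eq:mismatch}
\E\|\tilde G^{-1/2}(\tilde b_H+\tilde Gz)\|^2=R(1)-R(0)\le-8j''(s).
\end{equation}

Let \(a\in\R^N\) have entries \(h(x_i)-h(x_0)\). Then
\[
\E[h(\rv x_s)\mid\rv w]=h(x_0)+a^\top\nabla\Phi(c_s+P\rv w,\Gamma_s-\Lambda),
\]
and the derivative of this expression in \(s\) is
\(\frac12a^\top(\tilde b_H+\tilde Gz)\). By \eqref{eq:laplacian} at
\((c_s,\Gamma_s)\), the Lipschitz bound, and Gaussian integration by parts,
\[
\E[a^\top\tilde Ga]\le\sum_{i<l}w_{il}\|x_i-x_l\|^2=\tr(P^\top GP)
=\E\ip{\rv x_s}{\Sigma_s^{-1}\rv y_s}\le\kappa .
\]
Together with \eqref{eq:mismatch} and Cauchy--Schwarz, this gives
\(\E\big|\partial_s\E[h(\rv x_s)\mid\rv w]\big|\le(-2\kappa j''(s))^{1/2}\).
Integrate over \(s\in[0,1]\) and apply Cauchy--Schwarz again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
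Let \(\mu\) not be concentrated on a hyperplane. If the concave function
\(F_\mu\) is not strictly concave, it is affine on a segment with endpoints
\(\Sigma'\ne\Sigma''\). Projecting \(\mu\) onto the range of
\(\Sigma'+\Sigma''\) does not change \(F_\mu\) on this segment, and the
projection is not concentrated on a hyperplane of that range. We may thus assume
that the range is \(\R^d\). Choose distinct interior points
\(\Sigma_0,\Sigma_1\) of the segment, and \(\tau>0\) with
\(\Sigma_0,\Sigma_1\succeq2\tau I\).

For \(s\in\{0,1\}\), Brenier's theorem says that the unique optimal coupling of
\(\mu\) and \(\cN(0,\Sigma_s)\) is \((T_s(\rv y_s),\rv y_s)\), where
\(T_s=\nabla\varphi_s\) for a convex \(\varphi_s:\R^d\to\R\). Take an
approximating sequence. Its smoothed couplings are tight. By \eqref{eq:nearopt}
and lower semicontinuity of the cost, each of their weak limit points is
optimal. So they converge weakly to the Brenier coupling. Moreover, the concave
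functions \(j_k\) converge to an affine function on a neighbourhood of
\([0,1]\), so \(j_k'(0)-j_k'(1)\to0\).

Let \(h\) be bounded and Lipschitz, and let \(\chi\) be bounded and continuous.
In Lemma~\ref{lem:stable} we have
\(\E[h(\rv x_s)\chi(\rv w)]=\E[h(\rv x_s)\chi_s(\rv y_s)]\), where
\(\chi_s(y)=\E[\chi(\rv w)\mid\rv y_s=y]\) is bounded, continuous, and
independent of \(k\). Passing to the limit in the lemma gives
\[
\E[h(T_0(\rv y_0))\chi(\rv w)]=\E[h(T_1(\rv y_1))\chi(\rv w)].
\]
Thus \((T_0(\rv y_0),\rv w)\) and \((T_1(\rv y_1),\rv w)\) have the same law.
For any ball \(O\), it follows that
\[
\Pr[T_0(w+\rv v_0)\in O]=\Pr[T_1(w+\rv v_1)\in O]
\quad\text{for almost every }w\in\R^d .
\]
Multiply by \(e^{\ip\xi w}\) and integrate against Lebesgue measure in \(w\). By
Tonelli's theorem,
\begin{equation}\label{eq:laplace}
L_0(\xi)\,e^{\xi^\top\Sigma_0\xi/2}=L_1(\xi)\,e^{\xi^\top\Sigma_1\xi/2},
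\qquad L_s(\xi)=\int_{T_s^{-1}(O)}e^{\ip\xi y}dy .
\end{equation}

We now choose \(O\) so that the two sides must grow at different rates. The
convex conjugates \(\varphi_0^*,\varphi_1^*\) are finite \(\mu\)-almost
everywhere. So there are affinely independent points \(o_0,\dots,o_d\) in the
support of \(\mu\) at which both are finite. Put \(v_i=o_i-o_0\), and take
\(\gamma>0\) such that \(\sum_{i=1}^d|\ip y{v_i}|\ge\gamma\|y\|\) for all \(y\).
Let \(O\) be the ball of radius \(\gamma/(8d)\) around \(o_0\). If
\(x=T_s(y)\in O\), then \(y\) is a subgradient of \(\varphi_s^*\) at \(x\), so
\[
\ip y{o_i-x}\le\varphi_s^*(o_i)-\varphi_s^*(x)\le\varphi_s^*(o_i)+\varphi_s(0)\le C
\]
for a constant \(C\ge0\). Hence \(\ip y{v_i}\le C+\gamma\|y\|/(8d)\). For
\(\xi=\sum_i\theta_iv_i\) with all \(\theta_i\in(1,2)\), we get
\[
\ip\xi y=\sum_i\theta_i\big(2\max\{\ip y{v_i},0\}-|\ip y{v_i}|\big)
\le4dC-\tfrac\gamma2\|y\|\qquad\text{on }T_s^{-1}(O).
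\]
This bounds \(\log L_s(t\xi)\) above by \(O(t)\) as \(t\to\infty\). It is also
bounded below by \(-O(t)\), because \(\mu(O)>0\) forces \(T_s^{-1}(O)\) to have
positive Lebesgue measure. Comparing the \(t^2\) terms in the logarithm of
\eqref{eq:laplace} gives \(\xi^\top(\Sigma_1-\Sigma_0)\xi=0\) on an open set of
\(\xi\). So \(\Sigma_0=\Sigma_1\), a contradiction. This proves strict
convexity, and with it uniqueness.

Finally, let \(\mu\) be any centered distribution, and let \(\Pi\) be the
orthogonal projection onto the span of its support. Any coupling with
\(\rv y\sim\cN(0,\Sigma)\) satisfies
\[
\E\|\rv x-\rv y\|^2=\E\|\rv x-\Pi\rv y\|^2+\tr\big((I-\Pi)\Sigma\big),
\]
where the last term is the cost of projecting \(\rv y\)
\citep{masarotto,niculae}. Every nearest Gaussian therefore lives on that span.
If the span is \(\{0\}\) we are done. Otherwise the first part applies within
it.
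\end{proof}

We turn to optimization, beginning with the parametrization used by a linear
generator \(\rv g\mapsto m+A\rv g\).

\begin{proposition}\label{prop:landscape}
Let \(r\ge d\). For every \(\mu\), each local minimum of
\((m,A)\mapsto W_2^2(\mu,\cN(m,AA^\top))\) on \(\R^d\times\R^{d\times r}\) is
global, and generates the nearest Gaussian.
\end{proposition}

\begin{proof}
At a local minimum, \(m\) is the mean of \(\mu\). Let \(\Sigma=AA^\top\). As
\(r\ge d\), we can write \(A=\Sigma^{1/2}U\) with \(UU^\top=I\). The matrices
\(A_t=((1-t)\Sigma+t\Sigma_\star)^{1/2}U\) tend to \(A\) as \(t\downarrow0\).
For small \(t>0\), Proposition~\ref{prop:convex} then gives
\(f(\Sigma)\le f(A_tA_t^\top)\le(1-t)f(\Sigma)+tf_\star\). So
\(f(\Sigma)=f_\star\).
\end{proof}

Now let \(\mu\) be uniform on \(n\ge2\) points \(x_1,\dots,x_n\), centered and
scaled so that \(V=1\). Fix \(\varepsilon\in(0,1)\) and put
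\(\eta=\sqrt{\varepsilon/(4d)}\). Draw \(g_1,\dots,g_M\) independently from
\(\cN(0,I_d)\), once. Starting at \(A_0=\eta I\), alternate two steps:
\begin{enumerate}
\item Find an optimal transport plan \(\pi\) between the points \(x_i\) and the
points \(A_tg_l\), with uniform weights and squared Euclidean cost. Set
\(B_t=\sum_{i,l}\pi_{il}\,x_ig_l^\top\).
\item Obtain \(A_{t+1}\) from a singular value decomposition of \(B_t\), by
raising all singular values smaller than \(\eta\) to \(\eta\).
\end{enumerate}
Each iteration costs one \(n\times M\) transportation problem and one
\(d\times d\) singular value decomposition.

\begin{proposition}\label{prop:algo}
There is an absolute constant \(C\) such that, if \(\alpha\in(0,1)\) and
\(M\ge Cn^2d^6\log n/(\alpha^2\varepsilon^8)\), then with probability at least
\(1-\alpha\),
\[
f(A_tA_t^\top)\le f_\star+\varepsilon
\qquad\text{for all }t\ge1024\,d^2\varepsilon^{-3}\log(8/\varepsilon).
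\]
\end{proposition}

\begin{proof}
Set \(\lambda=2/\eta^2=8d/\varepsilon\),
\(\theta=\varepsilon/(16\lambda^2)=\varepsilon^3/(1024d^2)\), and
\(\delta=\theta\varepsilon/32\). Define
\[
\hat F(A)=\max_\pi\sum_{i,l}\pi_{il}\ip{x_i}{Ag_l},\qquad
\hat f(A)=1+\|A\|^2-2\hat F(A).
\]

We first control the sampling error. By duality, for \(\|A\|\le1\) the difference
\(|\hat F(A)-F_\mu(AA^\top)|\) is at most the largest gap between the empirical
and the Gaussian mean of a function
\[
g\mapsto\max_i\big(\ip{x_i}{Ag}+c_i\big)-\max_ic_i,\qquad\|A\|\le1,\ c\in\R^n .
\]
These functions are bounded in absolute value by \(\sqrt n\|g\|\). Their
subgraphs are unions of \(n\) half-spaces of \(\R^{d+1}\), and such unions have
VC dimension \(O(dn\log n)\) \citep{blumer}. For a class with subgraph dimension
\(v\), the expected largest gap is at most an absolute constant times
\(\sqrt{v/M}\) times the \(L^2\) norm of an envelope
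\citep[Theorems 2.6.7 and 2.14.1]{vdv}. Here this is
\(O(nd\sqrt{\log n/M})\). By Markov's inequality and homogeneity, with
probability at least \(1-\alpha\),
\begin{equation}\label{eq:sample}
|\hat F(A)-F_\mu(AA^\top)|\le\delta\|A\|\quad\text{for all }A .
\end{equation}
Assume \eqref{eq:sample}. Then \(|\hat f(A)-f(AA^\top)|\le4\delta\) whenever
\(\|A\|\le2\). Also \(\|B_t\|^2\le\hat F(B_t)\le(1+\delta)\|B_t\|\), and
\(\|A_{t+1}\|^2\le\|B_t\|^2+d\eta^2\). So \(\|A_t\|^2\le2\) and
\(\|B_t\|^2\le2\) for all \(t\).

Fix \(t\), and let \(u(A)=1+\|A\|^2-2\ip{B_t}A\). Then \(u\ge\hat f\), with
equality at \(A_t\). By von Neumann's trace inequality, \(A_{t+1}\) minimizes
\(u\) subject to \(AA^\top\succeq\eta^2I\). Put \(\Sigma=A_tA_t^\top\) and
\(\Sigma^\circ=\Sigma_\star+\eta^2I\). Adding independent noise to an optimal
coupling shows that \(f(\Sigma^\circ)\le f_\star+\varepsilon/4\). The matrix
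\(E=A_t^{-1}\Sigma^\circ A_t^{-\top}-I\) satisfies
\(-I\preceq E\preceq\lambda I\), and \(\theta\lambda\le1\). We can therefore
define
\[
A_\pm=A_t(I\pm\theta E)^{1/2},\qquad\text{for which}\qquad
A_\pm A_\pm^\top=\Sigma\pm\theta(\Sigma^\circ-\Sigma).
\]
In particular \(A_+A_+^\top\succeq\eta^2I\) and \(\|A_-\|\le2\). Since
\(0\le2-\sqrt{1+x}-\sqrt{1-x}\le x^2\) on \([-1,1]\),
\[
u(A_+)+u(A_-)-2u(A_t)=2\ip{B_t}{2A_t-A_+-A_-}\le4\theta^2\lambda^2=\theta\varepsilon/4 .
\]
Proposition~\ref{prop:convex} bounds the cost of stepping away from
\(\Sigma^\circ\):
\[
u(A_-)\ge f(A_-A_-^\top)-4\delta
\ge f(\Sigma)+\theta\big(f(\Sigma)-f(\Sigma^\circ)\big)-4\delta
\ge u(A_t)+\theta\big(f(\Sigma)-f(\Sigma^\circ)\big)-8\delta .
\]
Combining the two displays and using \(8\delta=\theta\varepsilon/4\),
\[
\hat f(A_{t+1})\le u(A_+)\le\hat f(A_t)-\theta\big(f(\Sigma)-f_\star-3\varepsilon/4\big).
\]
Thus \(\Delta_t=\hat f(A_t)-f_\star-3\varepsilon/4-4\delta\) satisfies
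\(\Delta_{t+1}\le(1-\theta)\Delta_t\). As \(f(\eta^2I)\le1+\varepsilon/4\), we
have \(\Delta_0\le1\). Consequently
\[
f(A_tA_t^\top)-f_\star\le(1-\theta)^t+3\varepsilon/4+8\delta\le\varepsilon
\]
as soon as \(t\ge\theta^{-1}\log(8/\varepsilon)\).
\end{proof}

This settles the three questions of the introduction. Uniqueness also implies
that the nearest Gaussian inherits every Euclidean symmetry of \(\mu\), and that
it depends continuously on \(\mu\). Indeed, if \(\mu_k\to\mu\) in \(W_2\), the
parameters of the nearest Gaussians stay bounded, and each of their limit points
is optimal for \(\mu\). Applied to empirical measures, this shows that the
minimum \(W_2\) Gaussian estimator converges almost surely under any i.i.d.\
sampling distribution with finite variance.

\section{Discussion}

\paragraph{An example.}
The width condition in Proposition~\ref{prop:landscape} cannot be dropped. Let
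\(\mu\) be uniform on the vertices of a centered acute triangle in the plane,
and take a generator \(a\in\R^2\) of width one. The optimal coupling sorts the
three points along \(a\), so
\[
f(aa^\top)=V+\|a\|^2-2\zeta\max_{i,j}\ip{x_i-x_j}a,
\]
where \(\zeta\) is the standard normal density at its \(2/3\) quantile. In an
acute triangle, each vertex projects into the interior of the opposite side.
Near \(a=\zeta(x_i-x_j)\), the maximum is therefore attained only by \((i,j)\).
Every side thus gives a strict local minimum, of value
\(V-\zeta^2\|x_i-x_j\|^2\). For a scalene triangle, two of the three sides give
spurious minima. For an equilateral one, there are three different optimal
Gaussians of rank one. With a second latent coordinate, both phenomena
disappear.

\paragraph{Sums of dependent Gaussians.}
Proposition~\ref{prop:convex} has a consequence that does not mention transport.
Let \(\rv y_i\sim\cN(0,\Sigma_i)\) be finitely many vectors with an
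\emph{arbitrary} joint law, and let \(t_i\ge0\) sum to one. Put
\(\rv z=\sum_it_i\rv y_i\), and let \(\bar{\rv y}\sim\cN(0,\sum_it_i\Sigma_i)\).
Then
\begin{equation}\label{eq:order}
\E\varphi(\rv z)\le\E\varphi(\bar{\rv y})\qquad\text{for every convex }\varphi:\R^d\to\R .
\end{equation}
By monotone approximation, it is enough to treat Lipschitz \(\varphi\). Let
\(\rv x\) be a measurably chosen subgradient of \(\varphi\) at \(\rv z\), and
let \(\mu\) be its law. Concavity of \(F_\mu\) and the Fenchel--Young inequality
give
\[
\E\varphi(\rv z)+\E\varphi^*(\rv x)=\E\ip{\rv x}{\rv z}
\le\sum_it_iF_\mu(\Sigma_i)\le F_\mu\Big(\sum_it_i\Sigma_i\Big)
\le\E\varphi(\bar{\rv y})+\E\varphi^*(\rv x),
\]
and all terms are finite. The subgaussian comparison theorem of
\citet{vanhandel} gives \eqref{eq:order} with \(\bar{\rv y}\) multiplied by a
universal constant. Here the constant is one, which is optimal.

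\paragraph{Related work.}
In one dimension the optimal coupling does not depend on the variance, and the
resulting explicit solution underlies the normality test of \citet{delbarrio}.
For Gaussian \(\mu\), Proposition~\ref{prop:convex} is the known convexity of
the squared Bures--Wasserstein distance \citep{bhatia}. The analyses of linear
generators by \citet{feizi} and \citet{brechet} concern this Gaussian case,
where the loss has a closed form. \citet{wang} study the nearest Gaussian of a
general dataset. They show that it can differ from the moment-matching Gaussian
in both eigenvectors and eigenvalues, and compute it by local optimization.
Propositions~\ref{prop:convex}--\ref{prop:algo} supply global guarantees in that
generality. \citet{bernton} prove that minimum Wasserstein estimators approach
the set of population minimizers. For the Gaussian family and \(W_2\),
Proposition~\ref{prop:unique} shows that this set is always a single point.

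Positivity of \(\cR\) says that the matrix-valued function \(G\) is log-concave
in the sense of Nakano \citep{raufi,cordero}. At \(\Gamma=0\), our cumulant
computation is the classical curvature formula for the Fubini--Study metric in
logarithmic coordinates. What we add is the link \eqref{eq:second} between this
curvature and optimal transport, and the uniform estimate that makes the
convexity strict. We have not optimized the exponents in
Proposition~\ref{prop:algo}, and our results leave open the complexity of the
problem under a rank constraint.

\end{document}
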